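\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,enumerate}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\re}{\mathbb{R}}
\newcommand{\sg}[1]{\lceil #1\rfloor}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}
\title{Fixed-Time Input-to-State Stability When Time Scales Cross: A Finite Test under Bi-Limit Homogeneity and a Spectral Test for Exponents Near One}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study fixed-time input-to-state stability (FxT ISS) of systems with any number of time scales. The speed of a fixed-time subsystem depends on the size of the state, so slow and fast subsystems can exchange roles near the origin or near infinity, however small the perturbation parameter is. First, we consider continuous systems whose blocks are homogeneous in the bi-limit, with negative degrees at the origin, positive degrees at infinity, and inputs that are negligible at infinity. We show that, for well separated time constants, FxT ISS follows from finitely many parameter-free asymptotic stability problems, provided that the degrees are ordered like the time scales or the time constants are powers of one parameter. No interconnection inequalities are needed. The settling time tends to that of the reduced system if the latter has unique solutions. Second, for exponents sufficiently close to one, the test reduces to the eigenvalues of a curve of matrices and of its limits. It is then necessary and sufficient for FxT ISS that survives small changes of damping. For fixed time constants, the integral of the reciprocal stability margin along this curve gives an asymptotic bound on the settling time, which is attained under a spectral gap condition. We apply the results to fixed-time feedback optimization with quadratic costs.
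\end{abstract}

\section{Introduction}
Power converters, flight controllers, and optimizers that run in feedback with a plant are usually designed one layer at a time, each layer treating the faster ones as already settled. Singular perturbation theory \cite{Tik,KKO} justifies this practice. For smooth systems, exponential stability of the layers carries over locally to the whole system once the time scales are well separated \cite[Thm.~11.4]{Khalil}. In more general settings, one typically accepts a semiglobal practical conclusion \cite{CT,TMN} or verifies interconnection inequalities for a composite Lyapunov function \cite{SK,Sub}.

Fixed-time stability \cite{Pol} and its input-to-state version, FxT ISS \cite{LR}, require exact convergence from all initial states within one time bound, so semiglobal practical estimates do not suffice. Tang, Krsti\'c and Poveda \cite{TKP} obtained FxT ISS for two time scales by adapting the composite Lyapunov method. Their theorem needs a $\mathcal C^1$ quasi-steady state and inequalities between particular powers of two Lyapunov functions. They ask about more than two time scales, and for a description, possibly through homogeneity, of the systems to which such a result applies. Small-gain theorems \cite{Zim24,TKP2} give other sufficient conditions when each subsystem is FxT ISS with respect to the other. For two homogeneous subsystems, Mendoza-Avila \emph{et al.} \cite{MA} proved global asymptotic stability when the degrees agree, and local or practical stability when they differ. These results are sufficient conditions, and they do not identify the actual settling time.

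Here we consider systems with $N$ blocks,
\begin{equation}\label{sys}
\eps_i\dot x_i=f_i(x,u),\qquad i=1,\dots,N,
\end{equation}
where $0<\eps_i\le1$, $f$ is continuous, and $f(0,0)=0$. If block $i$ has degree $\mu_i$, its rate at amplitude $\rho$ is of order $\rho^{\mu_i}/\eps_i$. A solution that travels from far away to the origin passes through a wide range of amplitudes, and two rates with different degrees may cross on the way. Decreasing $\eps_i$ only moves the crossing. We analyze the dynamics before, at, and after each crossing, and obtain the following results.
\begin{enumerate}[1)]
\item For blocks that are homogeneous in the bi-limit, with inputs negligible at infinity, finitely many parameter-free tests imply FxT ISS, uniformly in well separated time constants (Theorem~\ref{thm:bi}). If the degrees are ordered like the time scales, these are just the reduced and boundary-layer tests for $f$ and its two approximations. For other degrees we take the $\eps_i$ to be powers of one parameter and read the tests from an arrangement of $N$ lines. If the reduced system has unique solutions, its settling time is the limit of that of \eqref{sys}.
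\item For exponents $1+O(\delta)$ with $\delta$ small, we obtain a fixed-time analogue of Lyapunov's indirect method (Theorem~\ref{thm:spec}). Replacing each signed power of exponent $1+\delta p$ by the gain $e^{p\theta}$ gives matrices $A(\theta)$. The Hurwitz property of these matrices and of their singular limits is necessary and sufficient for FxT ISS that survives small changes of damping.
\item If this test holds and the $\eps_i$ are fixed, the settling time is at most $\delta^{-1}(\int_\re d\theta/|\alpha(\theta)|+o(1))$, where $\alpha(\theta)$ is the spectral abscissa of $A(\theta)$. Equality holds under a spectral gap condition (Theorem~\ref{thm:time}).
\item For a class of feedback optimization loops with quadratic costs and exponents near one, the exponent restriction of \cite{TKP} can be dropped if the underlying linear loop is stable at all gains and in the high-gain limit. It cannot be dropped if that loop is exponentially unstable at some gain (Theorem~\ref{thm:fo}).
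\end{enumerate}

Several ingredients have earlier sources. Homogeneity in the bi-limit is due to Andrieu, Praly and Astolfi \cite{APA}, who use one degree for the whole vector field at each end. Summing contraction times over a geometric sequence of amplitudes is a standard device \cite{Lev}, and Lemma~\ref{lem:tik} is a variant of the theorems in \cite{Tik,TMN}. Continuation from a Hurwitz linear system to nearby exponents appears in \cite{BB}; see \cite{Zim20} for Lyapunov-based fixed-time designs and \cite{Ald} for exact settling times of scalar systems. Our instability proof uses ideas from exponential dichotomies \cite{Cop} and isolating neighborhoods \cite{Con}. D-stability is classical in linear multiparameter singular perturbations \cite{KK,Har}. Unlike \cite{TKP}, we assume a scaling structure, and our thresholds come from compactness and are not explicit.

Section~\ref{sec:pre} collects definitions and lemmas. Section~\ref{sec:main} contains the main theorems and examples, Section~\ref{sec:fo} treats feedback optimization, and Section~\ref{sec:con} concludes. The lemmas are proved in the Appendix.

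\section{Preliminaries}\label{sec:pre}
\subsection{Notation}
Vectors in $\re^n$ are split into blocks $x_i\in\re^{n_i}$, $i=1,\dots,N$, and $|\cdot|$ is the Euclidean norm. For $q>0$ let $\sg{v}^q=|v|^{q-1}v$, with $\sg{0}^q=0$. For $\lambda\in\re^N$ let $[\lambda]=\diag(\lambda_1I_{n_1},\dots,\lambda_NI_{n_N})$ and $\underline\lambda=\min_i\lambda_i$. The classes $\mathcal K$ and $\mathcal K_\infty$ are as in \cite{Khalil}, and $|u|_\infty$ is the essential supremum of $|u|$.

Solutions are locally absolutely continuous and need not be unique. An equilibrium is globally asymptotically stable (GAS) if it is Lyapunov stable and all solutions converge to it. We use Kurzweil's converse theorem \cite{Kur,CLS}: a GAS equilibrium of a continuous vector field has a smooth, proper, positive definite Lyapunov function whose derivative is negative away from the equilibrium.

\subsection{Auxiliary Results}
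The following definition describes a singular limit in which some blocks may share a time scale.

\begin{definition}\label{def:h}
A \emph{hierarchy} $\cH=(G,S,c)$ consists of a continuous map $G:\re^n\to\re^n$, an ordered partition $S=(S_1,\dots,S_K)$ of $\{1,\dots,N\}$ into \emph{clusters}, slowest first, and $c\in\re^N_{>0}$. Write $\xi=(y,z)$ and $G=(G_y,G_z)$, where $y$ collects the blocks in $S_1$. Recursively, $\cH$ is \emph{stable} if:
\begin{enumerate}[(a)]
\item for each frozen $y$, the hierarchy formed by $G_z(y,\cdot)$, $(S_2,\dots,S_K)$ and $c$ is stable, with equilibrium $h(y)$;
\item the \emph{reduced system} $\dot y_i=c_iG_i(y,h(y))$, $i\in S_1$, has a GAS equilibrium $y^*$.
\end{enumerate}
The \emph{equilibrium} of $\cH$ is then $(y^*,h(y^*))$. If $K=1$, then $z$, $h$ and (a) are absent.
\end{definition}

The equilibrium is the only zero of $G$, and $c$ matters only up to a common factor in each cluster. The map $h$ is automatically continuous. Indeed, suppose that a continuous system with a parameter has a GAS equilibrium for each parameter value. A small sublevel set of a Lyapunov function for one value is forward invariant for nearby values, so it contains their equilibria. Apply this to each cluster, starting from the fastest.

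The \emph{natural hierarchy} of $G$ has $S=(\{1\},\dots,\{N\})$ and $c_i=1$. For $N=2$, it is stable when the usual boundary-layer and reduced systems are GAS.

If $G(\xi)=M\xi$, let the subscripts $l$, $<$ and $>$ refer to $S_l$, the slower clusters and the faster clusters. The \emph{layer matrices} are
\begin{equation}\label{layer}
[c]_{ll}\hat M_l,\qquad \hat M_l=M_{ll}-M_{l>}M_{>>}^{-1}M_{>l}.
\end{equation}
The inverse exists when the faster layer matrices exist and are invertible. Such a hierarchy is stable if and only if all layer matrices exist and are Hurwitz. We call it \emph{hyperbolically unstable} if they all exist, none has an eigenvalue on the imaginary axis, and at least one is not Hurwitz.

\begin{definition}
Let $G^k$ be continuous and $\lambda^k\in\re^N_{>0}$. We write $(G^k,\lambda^k)\to(G,S,c)$ if $G^k\to G$ locally uniformly, $\lambda_i^k/\lambda_j^k\to c_i/c_j$ when $i$ and $j$ share a cluster, and $\lambda_i^k/\lambda_j^k\to0$ when $i$ is in a slower cluster than $j$.
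\end{definition}

If $G^k$ converges, then some subsequence of $(G^k,\lambda^k)$ converges, since all the ratios can be made to converge in $[0,\infty]$.

\begin{lemma}\label{lem:tik}
Let $(G,\lambda^k)\to\cH$, where $\cH$ is stable with equilibrium $\xi^*$. Let $\xi^k=(y^k,z^k)$ solve
\[
\dot\xi^k=[\lambda^k]\big(G(\xi^k)+w^k(t)\big),\qquad t\in[0,t_k].
\]
Suppose that $\xi^k(0)$ is bounded and that, for every $R$, $\esssup\{|w^k(t)|:|\xi^k(t)|\le R\}\to0$. Then:
\begin{enumerate}[(i)]
\item the functions $\xi^k$ are uniformly bounded;
\item if $t_k\underline\lambda^k\to\infty$, then $\xi^k(t_k)\to\xi^*$;
\item if $t_k=\bar t>0$ and $\lambda^k_i\to c_i$ for $i\in S_1$, then along a subsequence $y^k$ converges uniformly to a solution $y$ of the reduced system, and $z^k(\bar t)\to h(y(\bar t))$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:con}
Consider a family of pairs $(G,\lambda)$ with $G(0)=0$, each labeled by a number $\sigma\ge0$. Suppose that every sequence with $\sigma\to0$ has a subsequence converging to a stable hierarchy. For each $q\in(0,1)$ there is $L\ge1$ with the following property. If $\sigma\le1/L$ and
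\[
\dot\xi=[\lambda](G(\xi)+w(t)),\qquad|\xi(0)|\le1,
\]
where $|w(t)|\le1/L$ whenever $|\xi(t)|\le L$, then $|\xi(t)|\le L$ for all $t\ge0$, and $|\xi(t)|\le q$ for all $t\ge L/\underline\lambda$, as long as $\xi$ is defined.
\end{lemma}

\begin{lemma}\label{lem:un}
Let $G^k(0)=0$, and let $(G^k,\lambda^k)$ converge to a hyperbolically unstable linear hierarchy. Then, for all large $k$, the origin of $\dot\xi=[\lambda^k]G^k(\xi)$ is not GAS.
\end{lemma}

Lemma~\ref{lem:un} is a global statement. Uniform convergence says nothing about local stability of the origin, which may well be finite-time stable for every $k$.

\subsection{Fixed-Time Input-to-State Stability}
\begin{definition}[\cite{LR,TKP}]
System \eqref{sys} is \emph{FxT ISS} if, for all measurable bounded $u$, all solutions extend to $t\ge0$ and satisfy
\[
|x(t)|\le\beta(|x(0)|,t)+\varrho(|u|_\infty).
\]
Here $\varrho,\beta(\cdot,0)\in\mathcal K$, $\beta$ is continuous and nonincreasing in $t$, and $\beta(r,t)=0$ for $t\ge T(r)$, with $T$ continuous, bounded, and zero at zero.
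\end{definition}

The \emph{worst-case settling time} $T^*$ is the supremum, over all solutions with $u=0$, of the first time at which $x=0$.

\section{Main Results}\label{sec:main}
\subsection{Assumptions}
We call $\iota\in\{0,\infty\}$ an \emph{end}. A \emph{scaling} for \eqref{sys} consists of weights $r^\iota\in\re^n_{>0}$ and block degrees $\mu_i^0<0<\mu_i^\infty$. Put $m_i^\iota=|\mu_i^\iota|$ and $D_\iota(s)=\diag(s^{r_1^\iota},\dots,s^{r_n^\iota})$. For an amplitude $\rho>0$, let
\[
D(\rho)=D_\iota(\rho),\quad a_i(\rho)=\rho^{\mu_i^\iota},\quad\lambda_i(\rho)=a_i(\rho)/\eps_i,
\]
with $\iota=0$ if $\rho\le1$ and $\iota=\infty$ if $\rho\ge1$. For constant $\rho$, the variable $\xi=D(\rho)^{-1}x$ satisfies
\begin{equation}\label{resc}
\begin{aligned}
\dot\xi&=[\lambda(\rho)]F^\rho(\xi,u),\\
F^\rho(\xi,u)&:=[a(\rho)]^{-1}D(\rho)^{-1}f(D(\rho)\xi,u).
\end{aligned}
\end{equation}
We consider a family of systems \eqref{sys}. Each member has a scaling and a small parameter $\sigma\ge0$, for example the largest ratio of consecutive time constants.

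\begin{assumption}\label{as:gen}
\begin{enumerate}[(a)]
\item The weights of all members lie in one interval $[\underline r,\bar r]\subset(0,\infty)$, and $m_i^\iota\le\bar m$.
\item Every sequence of members with $\sigma\to0$, with any amplitudes $\rho_k$, has a subsequence along which $F^{\rho_k}(\cdot,0)$ converges locally uniformly.
\item Inputs are negligible at infinity: for each member, $F^\rho(\xi,u)-F^\rho(\xi,0)\to0$ locally uniformly in $(\xi,u)$ as $\rho\to\infty$.
\end{enumerate}
\end{assumption}

The limits of $(F^{\rho_k}(\cdot,0),\lambda(\rho_k))$ along sequences as in (b) are the \emph{limit hierarchies} of the family. Define $\|x\|$ by $|D(\|x\|)^{-1}x|=1$, with $\|0\|=0$. The diagonal entries of $D(\rho)^{-1}D(s\rho)$ lie between $s^{\underline r}$ and $s^{\bar r}$. Hence, with $s=\|x\|/\rho$,
\begin{equation}\label{norm}
\min\{s^{\underline r},s^{\bar r}\}\le|D(\rho)^{-1}x|\le\max\{s^{\underline r},s^{\bar r}\}.
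\end{equation}

We will compute the limit hierarchies under each of the next two assumptions. Either one implies Assumption~\ref{as:gen} for the members with small $\sigma$.

\begin{assumption}[Bi-limit homogeneity]\label{as:bi}
The map $f$ and the scaling are common to all members, and Assumption~\ref{as:gen}(c) holds. For both ends, $F^\rho(\cdot,0)$ converges locally uniformly to a map $F^\iota$ as $\rho\to\iota$.
\end{assumption}

Comparing $F^{s\rho}$ with $F^\rho$ as $\rho\to\iota$ gives
\begin{equation}\label{hom}
F^\iota(D_\iota(s)\xi)=[s^{\mu^\iota}]D_\iota(s)F^\iota(\xi),\qquad s>0,
\end{equation}
where $s^{\mu^\iota}$ has entries $s^{\mu_i^\iota}$. Thus each block of $F^\iota$ is homogeneous with its own degree.

\begin{assumption}[Exponents near one]\label{as:nl}
The members are indexed by pairs $(\delta,\eps)$ with $0<\delta\le\sigma$, and Assumption~\ref{as:gen}(c) holds. The map $f$ and the scaling depend only on $\delta$, and $m_i^\iota=\delta p_i^\iota$ with constants $p_i^\iota>0$. As $\delta\to0$, the weights tend to $1$ and
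\[
\sup_{\rho>0,\ |\xi|\le R}|F^\rho(\xi,0)-M(\delta\ln\rho)\xi|\to0
\]
for every $R$, where $M:[-\infty,\infty]\to\re^{n\times n}$ is continuous.
\end{assumption}

With $\theta=\delta\ln\rho$, the rates $\lambda_i=e^{p_i^\iota|\theta|}/\eps_i$ no longer involve $\delta$. We define the \emph{frozen matrix} $A(\theta)=[\lambda]M(\theta)$.

\begin{remark}\label{rem:pow}
The basic example is a finite sum of signed powers,
\begin{equation}\label{pow}
\eps_i\dot x_i=\sum\nolimits_jB_{ij}\sg{C_{ij}x+E_{ij}u}^{1+\delta p_{ij}}+E_iu,
\end{equation}
with positive exponents and $\min_jp_{ij}<0<\max_jp_{ij}$. Take unit weights, $p_i^0=-\min_jp_{ij}$ and $p_i^\infty=\max_jp_{ij}$. In $F^\rho_i$, the $j$th term has the coefficient $e^{p_{ij}\theta-p_i^\iota|\theta|}$, which extends continuously to $[-\infty,\infty]$. So Assumption~\ref{as:bi} holds for each $\delta$. Since $\sg{v}^q\to v$ locally uniformly as $q\to1$, Assumption~\ref{as:nl} holds too. The block rows of $A(\theta)$ are $\eps_i^{-1}\sum_je^{p_{ij}\theta}B_{ij}C_{ij}$.
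\end{remark}

\subsection{Analysis}
Our estimates are expressed through the increasing function
\[
\psi(\rho)=\int_0^\rho\frac{ds}{s\,\underline a(s)},\qquad
\psi(\infty)=\frac1{\underline m^0}+\frac1{\underline m^\infty}<\infty .
\]

\begin{thm}\label{thm:gen}
Let Assumption~\ref{as:gen} hold, and let all limit hierarchies be stable. There are $\sigma^*>0$ and $C\ge1$ such that every member with $\sigma\le\sigma^*$ is FxT ISS and satisfies
\begin{equation}\label{est}
\begin{aligned}
\|x(t)\|&\le C\max\{\phi(\|x(0)\|,t),\ \chi(|u|_\infty)\},\\
\phi(\rho,t)&:=\psi^{-1}\big(\max\{0,\psi(\rho)-t/C\}\big).
\end{aligned}
\end{equation}
Members with the same $f$ and scaling have the same $\chi\in\mathcal K_\infty$.
\end{thm}

\begin{proof}
Apply Lemma~\ref{lem:con}, with $q=2^{-\bar r}$, to the pairs $(F^\rho(\cdot,0),\lambda(\rho))$ for all members and amplitudes. Let $\sigma^*=1/L$ and fix a member with $\sigma\le\sigma^*$. Let $\chi_0(U)$ be the supremum of those $\rho$ for which
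\[
\max_{|\xi|\le L,\ |u|\le U}|F^\rho(\xi,u)-F^\rho(\xi,0)|>1/L,
\]
with $\sup\emptyset=0$. It is nondecreasing, and finite by Assumption~\ref{as:gen}(c). It tends to zero with $U$, because $F^\rho(\xi,u)$ is uniformly continuous on compact sets of $(\rho,\xi,u)$. Choose $\chi\in\mathcal K_\infty$ with $\chi>\chi_0$ on $(0,\infty)$, and put $\bar\rho=\chi(|u|_\infty)$.

Let $C_0=L^{1/\underline r}$ and $C_1=2^{\bar m}L/\ln2$. Since $\eps_i\le1$ and $\underline a\le2^{\bar m}\underline a(\rho)$ on $[\rho/2,\rho]$,
\[
L/\underline\lambda(\rho)\le C_1\big(\psi(\rho)-\psi(\rho/2)\big).
\]
Suppose that $\rho>0$, $\rho\ge\bar\rho$ and $\|x(t')\|\le\rho$. By \eqref{resc}, \eqref{norm} and Lemma~\ref{lem:con}, we have $\|x(t)\|\le C_0\rho$ for $t\ge t'$, and $\|x(t)\|\le\rho/2$ once $t-t'\ge C_1(\psi(\rho)-\psi(\rho/2))$. In particular, solutions are bounded and extend to all $t\ge0$.

Now take $\rho>\|x(0)\|$, $\rho_j=2^{-j}\rho$ and $t_j=C_1(\psi(\rho)-\psi(\rho_j))$. Halve the amplitude while $\rho_j\ge\bar\rho$, and afterwards use the bound at amplitude $\bar\rho$. This gives
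\[
\|x(t)\|\le C_0\max\{\rho_j,\bar\rho\}\qquad(t\ge t_j,\ j\ge0).
\]
Let $C=\max\{2C_0,C_1\}$. If $\rho_j\ge\phi(\rho,t)$, then $t\ge t_j$. Take the largest such $j$, or let $j\to\infty$ if $\phi(\rho,t)=0$. Letting $\rho\downarrow\|x(0)\|$ yields \eqref{est}. By \eqref{norm} with $\rho=1$, each of $\|x\|$ and $|x|$ is bounded by a $\mathcal K_\infty$ function of the other. Since $\phi(\rho,t)=0$ for $t\ge C\psi(\rho)$, the system is FxT ISS.
\end{proof}

Under Assumption~\ref{as:bi} only finitely many hierarchies need to be checked. To describe them for arbitrary degrees, let
\begin{equation}\label{power}
\eps_i=\nu^{\kappa_i},\qquad0=\kappa_1<\dots<\kappa_N,\quad0<\nu<1.
\end{equation}
At an amplitude with $|\ln\rho|=\gamma\ln(1/\nu)$, the rate of block $i$ is $1/\nu$ raised to the power
\begin{equation}\label{lines}
\kappa_i+m_i^\iota\gamma .
\end{equation}
For each end, these are $N$ lines in the variable $\gamma$. For $\gamma,s>0$, let $\cH^\iota(\gamma,s)$ be the hierarchy with map $F^\iota$ and $c_i=s^{m_i^\iota}$ whose clusters are the sets of blocks with equal values of \eqref{lines}, in increasing order. The lines meet at no more than $N(N-1)/2$ values of $\gamma$. So each end gives at most $N^2-N+1$ distinct hierarchies $\cH^\iota(\gamma,1)$.

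\begin{thm}\label{thm:bi}
Let Assumption~\ref{as:bi} hold with $N\ge2$ and $\eps_1=1$. Let the natural hierarchies of $f(\cdot,0)$, $F^0$ and $F^\infty$ be stable. Suppose that either
\begin{enumerate}[(a)]
\item $m_1^\iota\le\dots\le m_N^\iota$ for both ends, and $\sigma=\max_i\eps_{i+1}/\eps_i$; or
\item \eqref{power} holds, $\sigma=\nu$, and $\cH^\iota(\gamma,1)$ is stable for both ends and all $\gamma>0$.
\end{enumerate}
Then \eqref{sys} is FxT ISS for all small $\sigma$, with $\beta$ and $\varrho$ independent of $\eps$. If the reduced system $\dot x_1=f_1(x_1,h(x_1),0)$ has unique solutions in forward time, then $T^*$ converges as $\sigma\to0$ to its worst-case settling time $T^*_{\rm red}$.
\end{thm}

\begin{proof}
Take $\sigma_k\to0$ and amplitudes $\rho_k$ converging in $[0,\infty]$. If their limit $\rho$ is finite and positive, the limit hierarchy is the natural hierarchy of $F^\rho(\cdot,0)$. It differs from that of $f(\cdot,0)$ by a diagonal change of variables and a positive factor in each block, so it is stable. Now let $\rho_k\to\iota$.

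In case (a), $\lambda_i/\lambda_{i+1}\le\eps_{i+1}/\eps_i$ at every amplitude. The limit is therefore the natural hierarchy of $F^\iota$.

In case (b), put $\ell_k=\ln(1/\nu_k)$ and $\gamma_k=|\ln\rho_k|/\ell_k$, so that $\ln\lambda_i=\ell_k(\kappa_i+m_i^\iota\gamma_k)$. Let $\Gamma$ be the finite set of $\gamma>0$ at which two lines meet. Along a subsequence, one of two things happens.
\begin{itemize}
\item For some $\gamma\in\Gamma$ and $s>0$, $\ell_k(\gamma_k-\gamma)\to\ln s$. The limit is $\cH^\iota(\gamma,s)$.
\item $\ell_k|\gamma_k-\gamma|\to\infty$ for all $\gamma\in\Gamma$, and $\gamma_k$ stays in one component of $[0,\infty)\setminus\Gamma$. Then $|\ln(\lambda_i/\lambda_j)|\to\infty$ for $i\ne j$. The limit is $\cH^\iota(\gamma,1)$ for any $\gamma>0$ in that component.
\end{itemize}
By \eqref{hom}, a dilation of the state turns $\cH^\iota(\gamma,s)$ into $\cH^\iota(\gamma,1)$. Thus all limit hierarchies are stable, and Theorem~\ref{thm:gen} gives the first claim.

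For the settling time, fix $\eta>0$ and take solutions $x^k$ with $u=0$ and $\sigma_k\to0$. By \eqref{est}, the points $x^k(\eta)$ are bounded, whatever the initial states. If $T^*_{\rm red}<\infty$, Lemma~\ref{lem:tik}(iii) gives $x^k(\eta+T^*_{\rm red})\to0$. Then \eqref{est} gives $x^k(2\eta+T^*_{\rm red})=0$ for large $k$. Hence $\limsup T^*\le T^*_{\rm red}$. Conversely, let $y$ be a reduced solution with $y(\bar t)\ne0$. By Lemma~\ref{lem:tik}(iii) and uniqueness, solutions from $(y(0),0,\dots,0)$ satisfy $x_1^k(\bar t)\to y(\bar t)$. Hence $\liminf T^*\ge\bar t$ for every $\bar t<T^*_{\rm red}$.
\end{proof}

\begin{remark}
The quasi-steady states need only be continuous, and the boundary layers need only be GAS. The gain $\varrho$ is independent of $\eps$ even when $u$ enters the fast dynamics, a case excluded in \cite[Cor.~1]{TKP}.
\end{remark}

For $N=2$, call an end \emph{inverted} if $m_1^\iota>m_2^\iota$. Such an end adds two tests. One is the \emph{reversed hierarchy} of $F^\iota$, with $S=(\{2\},\{1\})$. The other is the \emph{crossover system} $\dot\xi=F^\iota(\xi)$. The next result shows that the latter test is exact, with no restriction on the size of the degrees.

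\begin{cor}\label{cor:two}
Let Assumption~\ref{as:bi} hold with $N=2$ and $\eps=(1,\nu)$, and let the natural hierarchies of $f(\cdot,0)$, $F^0$ and $F^\infty$ be stable. At each inverted end, suppose that the reversed hierarchy is stable and that $f(x,0)=F^\iota(x)$ for $|x|$ near $\iota$. If the crossover systems of the inverted ends are GAS, then \eqref{sys} is FxT ISS for all small $\nu$. Otherwise, for all small $\nu$, its origin is not GAS with $u=0$.
\end{cor}

\begin{proof}
The first claim is Theorem~\ref{thm:bi}(b). For the second, rescale a crossover system by $D_\iota(s)$. By \eqref{hom}, this gives the pair $(F^\iota,s^{\mu^\iota})$. Its limits as $s\to0$ and $s\to\infty$ are the natural and reversed hierarchies, in some order. Lemma~\ref{lem:con}, with label $\min\{s,1/s\}$ and $q=2^{-\bar r}$, shows that all its solutions are bounded and that the origin is locally asymptotically stable. If it is not GAS, it therefore has a bounded solution $\xi$ that stays away from the origin. Let $s=\nu^{1/(\mu_2^\iota-\mu_1^\iota)}$, which tends to $\iota$ as $\nu\to0$. By \eqref{hom}, $x(t)=D_\iota(s)\xi(s^{\mu_1^\iota}t)$ solves \eqref{sys} for small $\nu$, and it does not converge to zero.
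\end{proof}

\subsection{The Spectral Test}
Under Assumption~\ref{as:nl}, the limit hierarchies are limits of pairs $(M(\theta_k),\lambda^k)$, so they are linear. Write $M^0=M(-\infty)$ and $M^\infty=M(\infty)$. In the two main cases they are as follows.
\begin{enumerate}[(L1)]
\item \emph{Fixed $\eps$ and $\sigma=\delta$.} There are the one-cluster hierarchies with layer matrix $A(\theta)$, $\theta\in\re$. For each end there is also the hierarchy of $M^\iota$ with $c_i=1/\eps_i$ whose clusters are the sets of blocks with equal $p_i^\iota$, in increasing order.
\item \emph{Time constants \eqref{power} and $\sigma=\delta+\nu$.} There are the natural hierarchies of $M(\theta)$, $\theta\in\re$. There are also the $\cH^\iota(\gamma,s)$, $\gamma,s>0$, formed with $M^\iota,p_i^\iota$ in place of $F^\iota,m_i^\iota$.
\end{enumerate}
The first list follows by letting $\theta_k$ converge in $[-\infty,\infty]$. The second follows as in the proof of Theorem~\ref{thm:bi}, with $|\theta|$ in place of $|\ln\rho|$. Each listed hierarchy is reached along \emph{every} sequence of members with $\sigma\to0$, by a suitable choice of $\theta_k$. For $\cH^\iota(\gamma,s)$, take $|\theta_k|=\gamma\ln(1/\nu_k)+\ln s$.

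As in Lyapunov's indirect method, eigenvalues on the imaginary axis form a critical case. It disappears if stability is required to survive small changes $d\in\re^N$ in the damping of the blocks:
\begin{equation}\label{pert}
\eps_i\dot x_i=f_i(x,u)+d_i\,a_i(\|x\|)\,x_i .
\end{equation}
The added term is taken to be zero at $x=0$.

\begin{thm}\label{thm:spec}
Under Assumption~\ref{as:nl}, the following are equivalent.
\begin{enumerate}[(a)]
\item All layer matrices of all limit hierarchies exist and are Hurwitz.
\item For some $\eta>0$, system \eqref{pert} is FxT ISS whenever $\sigma\le\eta$ and $|d|\le\eta$.
\item For some $\eta>0$, the origin of \eqref{pert} with $u=0$ is GAS whenever $\sigma\le\eta$ and $|d|\le\eta$.
\end{enumerate}
Moreover, in cases (L1) and (L2), suppose that some limit hierarchy is hyperbolically unstable. Then, for all small $\sigma$, the origin of \eqref{sys} itself is not GAS with $u=0$.
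\end{thm}

\begin{proof}
The added term contributes $d_i\xi_i\,a_i(\|D(\rho)\xi\|)/a_i(\rho)$ to $F_i^\rho$. By \eqref{norm}, the quotient lies between $|\xi|^{\delta'}$ and $|\xi|^{-\delta'}$, where $\delta'=\delta\max_{i,\iota}p_i^\iota/\underline r$. So the contribution is continuous for small $\delta$. It tends to $d_i\xi_i$ uniformly in $\rho$ and locally uniformly in $(\xi,d)$. Thus \eqref{pert} satisfies Assumption~\ref{as:nl} with $M+[d]$ in place of $M$.

The family \eqref{pert}, with small parameter $\sigma+|d|$, has the same limit hierarchies as the original family. So (a) implies (b) by Theorem~\ref{thm:gen}. Clearly (b) implies (c).

Suppose that (a) fails for some limit hierarchy. Let $S_l$ be its fastest cluster whose layer matrix is not Hurwitz. Set $d_i=0$ on the faster clusters and $d_i=s_j/c_i$ for $i\in S_j$, $j\le l$. By \eqref{layer}, the number $s_j$ shifts the $j$th layer matrix by $s_jI$ and leaves the faster ones unchanged. Choose $s_l,s_{l-1},\dots,s_1>0$ in turn, as small as desired, so that no layer matrix has an imaginary eigenvalue. The $l$th one then has an eigenvalue with positive real part. For this $d$, the same sequence of members and amplitudes converges to a hyperbolically unstable hierarchy. By \eqref{resc} and Lemma~\ref{lem:un}, (c) fails.

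For the last claim, suppose that the origin were GAS along a sequence with $\sigma\to0$. Suitable amplitudes make this sequence converge to the given hierarchy, which contradicts Lemma~\ref{lem:un}.
\end{proof}

The frozen matrices also govern the settling time. Let $\alpha(\theta)$ be the largest real part of an eigenvalue of $A(\theta)$.

\begin{thm}\label{thm:time}
Let Assumption~\ref{as:nl} hold in case (L1), and let condition (a) of Theorem~\ref{thm:spec} hold. Then
\begin{equation}\label{time}
\limsup_{\delta\to0}\,\delta T^*\le\mathcal T:=\int_{-\infty}^\infty\frac{d\theta}{|\alpha(\theta)|}<\infty .
\end{equation}
Suppose also that the number of eigenvalues of $A(\theta)$ with real part $\alpha(\theta)$, counted with multiplicity, does not depend on $\theta\in\re$. Then $\delta T^*\to\mathcal T$.
\end{thm}

\begin{proof}
Let $p=\min_{i,\iota}p_i^\iota$. Lemma~\ref{lem:con}, applied to the pairs $(M(\theta),\lambda)$ with label zero and $q=1/2$, gives $|e^{A(\theta)L/\underline\lambda}|\le1/2$. Hence $|\alpha(\theta)|\ge e^{p|\theta|}(\ln2)/L$, and $\mathcal T$ is finite. Put $J(\theta)=\int_{-\infty}^\theta ds/|\alpha(s)|$.

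Along a solution with $u=0$, write $\theta=\delta\ln\|x\|$ and $\xi=D(\|x\|)^{-1}x$. Fix $\Theta\ge1$ and $\eta\in(0,1/2)$. By \eqref{est}, every solution has $\theta\le\Theta$ after a time $C(\psi(\infty)-\psi(e^{\Theta/\delta}/C))$. Once $\theta\le-\Theta$, it reaches the origin within $C\psi(e^{-\Theta/\delta})$. For small $\delta$, these two times add up to at most $C'e^{-p\Theta}/\delta$, with $C'$ independent of $\Theta$ and $\delta$.

For $|\theta|\le\Theta$, follow the solution in steps of a fixed length $t_0$, and mark the values after one step by primes. Let $v=e^{A(\theta)t_0}\xi$. Since $|\xi|=1$, the number $|v|$ lies in a compact subset of $(0,\infty)$. Apply Gronwall's inequality to \eqref{resc}, with $\rho$ frozen at the start of the step. By Assumption~\ref{as:nl}, $D(\rho)^{-1}x'=v+o(1)$ as $\delta\to0$. Since the weights tend to one,
\begin{equation}\label{step}
\begin{gathered}
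\theta'=\theta+\delta(\ln|v|+o(1)),\qquad\xi'=v/|v|+o(1),\\
J(\theta')-J(\theta)=\delta\left(\frac{\ln|v|}{|\alpha(\theta)|}+o(1)\right).
\end{gathered}
\end{equation}
The errors are uniform over $|\theta|\le\Theta$ and over all solutions.

Any $n\times n$ matrix $X$ with spectral abscissa $\alpha_X$ satisfies $|e^{Xt}|\le e^{\alpha_Xt}\sum_{j<n}(2|X|t)^j/j!$ for $t\ge0$ \cite{VL}. So $|v|\le P(t_0)e^{\alpha(\theta)t_0}$, with one polynomial $P$ for all $|\theta|\le\Theta$. Choose $t_0$ so large that $\ln|v|\le-(1-\eta)|\alpha(\theta)|t_0$. For small $\delta$, each step then lowers $J$ by at least $(1-2\eta)\delta t_0$. Therefore
\[
\limsup_{\delta\to0}\delta T^*\le\frac{\mathcal T}{1-2\eta}+C'e^{-p\Theta}.
\]
Letting $\eta\to0$ and $\Theta\to\infty$ proves \eqref{time}.

Under the additional hypothesis, the spectral projector $\Pi(\theta)$ of the rightmost eigenvalues is continuous. On $[-\Theta,\Theta]$, the other eigenvalues have real parts at most $\alpha(\theta)-g_0$ for some $g_0>0$. Suppose that
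\begin{equation}\label{cone}
|(I-\Pi(\theta))\xi|\le|\Pi(\theta)\xi| ,
\end{equation}
so that $|\Pi\xi|\ge1/2$. Apply the exponential bound to $-A$ on the range of $\Pi$ and to $A$ on its kernel:
\[
|\Pi v|\ge\frac{e^{\alpha t_0}}{P(t_0)}|\Pi\xi|,\quad
|(I-\Pi)v|\le P(t_0)e^{(\alpha-g_0)t_0}|\Pi\xi| .
\]
After increasing $t_0$, we have $|(I-\Pi)v|\le|\Pi v|/2$ and $\ln|v|\ge-(1+\eta)|\alpha|t_0$. By \eqref{step} and continuity of $\Pi$, for small $\delta$ the pair $(\theta',\xi')$ again satisfies \eqref{cone}, and the step lowers $J$ by at most $(1+2\eta)\delta t_0$. Start a solution in \eqref{cone} at $\theta=\Theta$, and follow it until $\theta<-\Theta$. It has not yet reached the origin, so
\[
\delta T^*\ge\frac{J(\Theta)-J(-\Theta)}{1+2\eta}.
\]
Let $\delta\to0$, and then $\eta\to0$ and $\Theta\to\infty$.
\end{proof}

Some gap condition is needed for equality. For two uncoupled scalar equations of the form \eqref{pow}, the limit of $\delta T^*$ is the larger of two integrals, whereas $\mathcal T$ integrates the larger of the two integrands.

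We next ask when the order of the exponents is irrelevant. Let $M$ be a constant matrix with block rows $M_i$, and consider
\begin{equation}\label{phi}
\begin{aligned}
\eps_i\dot x_i&=\Phi_i(M_ix)+u_i,\\
\Phi_i(v)&:=\sg{v}^{1-m_i^0}+\sg{v}^{1+m_i^\infty},
\end{aligned}
\end{equation}
where $0<m_i^0<1$ and $m_i^\infty>0$.

\begin{cor}\label{cor:D}
\begin{enumerate}[(a)]
\item If $(M,S,c)$ is stable for all $S$ and $c$, there is $\delta^*>0$ such that \eqref{phi} is FxT ISS for all $\eps\in(0,1]^N$ and all $m_i^\iota\le\delta^*$.
\item Suppose that, for some $c\in\re^N_{>0}$, the matrix $[c]M$ is not Hurwitz and has no imaginary eigenvalue. Then for every $\eps$ there are arbitrarily small $m_i^\iota$ for which the origin of \eqref{phi} with $u=0$ is not GAS.
\end{enumerate}
\end{cor}

\begin{proof}
For (a), use unit weights and $\sigma=\max m_i^\iota\le1/2$. The limit maps are $[\omega]M\xi$ with $\omega_i\in[1,2]$, and $\omega$ can be absorbed into $c$. So Theorem~\ref{thm:gen} applies. For (b), take $s$ large and choose $p_i>0$ with $2\cosh p_i=sc_i\eps_i$. With $m_i^0=m_i^\infty=\delta p_i$ we get $A(1)=s[c]M$, and the last claim of Theorem~\ref{thm:spec} applies.
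\end{proof}

The hypothesis in (a) is a robust form of block D-stability \cite{KK,Har}. Part (b) holds however well the time constants are separated.

\subsection{Stylized Examples}
\emph{1) Ordered exponents.} The example of \cite{TKP} is
\begin{align*}
\dot x&=-\sg{z}^{r_1}-\sg{z}^{r_2}+u_1,\\
\nu\dot z&=-\sg{z-x-u_1}^{q_1}-\sg{z-x-u_2}^{q_2}+u_1u_2,
\end{align*}
with $0<q_1\le r_1<1<r_2\le q_2$. With unit weights, $F^0=(-\sg{z}^{r_1},-\sg{z-x}^{q_1})$, and $F^\infty$ is the same with $r_2,q_2$. The three natural hierarchies are stable by inspection of signs, so Theorem~\ref{thm:bi}(a) applies. For $r_1=2/5$ and $r_2=6/5$,
\[
\lim_{\nu\to0}T^*=\int_0^\infty\frac{dx}{x^{2/5}+x^{6/5}}=\frac{5\sqrt2\,\pi}4\approx5.55 .
\]
For comparison, the Lyapunov bound reported in \cite{TKP} at $\nu=0.01$ is $18.15$.

\emph{2) The ordering in Theorem~\ref{thm:bi}(a) is sharp.} For any degrees as in \eqref{phi}, consider the planar system
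\[
\dot x_1=\Phi_1(x_1-2x_2),\qquad\nu\dot x_2=\Phi_2(x_1-x_2).
\]
Its three natural hierarchies are stable, and its reduced and boundary-layer systems are fixed-time stable. In the cone $|x_2|\le x_1/4$ we have $\dot x_1\ge\Phi_1(x_1/2)$ and $|\dot x_2|\le\Phi_2(5x_1/4)/\nu$. If the end $\iota$ is inverted, then $|\dot x_2|<\dot x_1/4$ for $x_1>0$ near $\iota$, so solutions remain in the cone there. Thus, for every $\nu>0$, the origin is unstable if $\iota=0$, and some solutions are unbounded if $\iota=\infty$.

\emph{3) Integrator chains.} The spectral test is informative even for $N=1$. Let $\mu^0=-\delta$, $\mu^\infty=\delta$, $r_j^\iota=1+(j-1)\mu^\iota$ and $q_j^\iota=r_{n+1}^\iota/r_j^\iota$. With $x_j$ now denoting scalar coordinates, consider $\dot x_j=x_{j+1}$ for $j<n$ and
\[
\dot x_n=-\sum_{j=1}^n\Big(b_j^0\sg{x_j}^{q_j^0}+b_j^\infty\sg{x_j}^{q_j^\infty}\Big)+u .
\]
In $F^\rho$, the terms belonging to the current end keep their coefficients. The others are multiplied by $e^{-(2(n+1-j)+O(\delta))|\theta|}$. So Assumption~\ref{as:nl} holds, and $A(\theta)$ has the characteristic polynomial
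\begin{equation}\label{chain}
s^n+\sum_{j=1}^n\big(b_j^0e^{-(n+1-j)\theta}+b_j^\infty e^{(n+1-j)\theta}\big)s^{j-1}.
\end{equation}
The test asks that \eqref{chain} be Hurwitz for all $\theta$, together with the two polynomials $s^n+\sum_jb_j^\iota s^{j-1}$.

The last two conditions alone do not suffice. They hold for $b^0=(1,10,3,10)$ and $b^\infty=(25,5,11,1)$. At $\theta=0$, however, \eqref{chain} is $s^4+11s^3+14s^2+15s+26$, which has two roots in each open half-plane. For all small $\delta$, this loop is not even GAS.

For $n=2$, take $b^0=b^\infty=(b_1,b_2)$ with $b_2>0$ and $b_2^2<2b_1$. The roots of \eqref{chain} form a complex pair with real part $-b_2\cosh\theta$. Theorem~\ref{thm:time} gives $\delta T^*\to\pi/b_2$.

\section{Fixed-Time Feedback Optimization with Unordered Exponents}\label{sec:fo}
Feedback optimization steers a stable plant to its best steady state by feeding measurements into a gradient law \cite{Hau}. Consider the plant
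\[
\dot z=\Phi_2(A_pz+B_p\hat x),
\]
where $A_p$ is Hurwitz and $\hat x$ is the control. Its steady state is $z=H\hat x$, with $H=-A_p^{-1}B_p$. The cost is $\frac12\hat x^\top R\hat x+\frac12z^\top Qz+b(t)^\top z$, where $R\succ0$, $Q\succeq0$ and $b$ is Lipschitz. The optimal steady-state input is $\varphi=-(R+H^\top QH)^{-1}H^\top b$. The controller of \cite{TKP} takes the form
\[
\dot{\hat x}=-\nu\,\Phi_1\big(R\hat x+H^\top(Qz+b)\big),\qquad0<\nu\le1 .
\]
With a quadratic Lyapunov function for the plant, the exponent condition of \cite[Thm.~3]{TKP} reads $m_1^\iota<m_2^\iota$ at both ends. We examine whether it can be removed.

Put $x_1=\hat x-\varphi$ and $x_2=z-H\varphi$, and use the time $\tau=\nu t$. The closed loop is \eqref{phi} with $\eps=(1,\nu)$, $u_1=-d\varphi/d\tau$, $u_2=\nu Hu_1$ and $M=M^{(1)}$, where
\[
M^{(g)}=\begin{bmatrix}-gR&-gH^\top Q\\B_p&A_p\end{bmatrix}.
\]
This is the matrix of the linear gradient loop with gain $g$.

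\begin{thm}\label{thm:fo}
\begin{enumerate}[(a)]
\item If $m_1^\iota\le m_2^\iota$ at both ends, the closed loop is FxT ISS for all small $\nu$.
\item Suppose that $M^{(g)}$ is Hurwitz for all $g>0$ and that $A_p-B_pR^{-1}H^\top Q$ is Hurwitz. Then there is $\delta^*>0$ such that the closed loop is FxT ISS for all $\nu\in(0,1]$ and all $m_i^\iota\le\delta^*$, in any order.
\item Suppose that $M^{(g)}$ has an eigenvalue with positive real part for some $g>0$. Let $m_i^\iota=\delta p_i^\iota$, with $p_1^\iota>p_2^\iota$ for at least one end. Then, for all small $\delta$ and $\nu$, the optimal steady state is not GAS even when $b$ is constant.
\end{enumerate}
\end{thm}

\begin{proof}
The natural hierarchy of $M$ has the Hurwitz layer matrices $A_p$ and $-(R+H^\top QH)$. In the natural hierarchies of $f(\cdot,0)$, $F^0$ and $F^\infty$, these linear fields are multiplied by scalar functions that are positive away from the equilibrium. Their quadratic Lyapunov functions remain valid, so (a) follows from Theorem~\ref{thm:bi}(a).

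The reversed hierarchy of $M$ has the layer matrices $-R$ and $A_p-B_pR^{-1}H^\top Q$. The one-cluster hierarchies give positive multiples of $M^{(g)}$. So (b) follows from Corollary~\ref{cor:D}(a).

For (c), the determinant of $M^{(g)}\otimes I+I\otimes M^{(g)}$ is a polynomial in $g$ that vanishes whenever $M^{(g)}$ has an imaginary eigenvalue. It is not identically zero, because $M^{(g)}$ is Hurwitz for small $g$ by Lemma~\ref{lem:con}. After a small change of $g$, we may thus assume that $M^{(g)}$ is unstable and has no imaginary eigenvalue. In (L2), take $\kappa=(0,1)$, $\gamma=1/(p_1^\iota-p_2^\iota)$ and $s=g^\gamma$. Then $\cH^\iota(\gamma,s)$ has one cluster, and its layer matrix is a positive multiple of $M^{(g)}$. The last claim of Theorem~\ref{thm:spec} applies.
\end{proof}

As an illustration, let
\[
A_p=\begin{bmatrix}0&1\\-1&-1\end{bmatrix},\quad B_p=\begin{bmatrix}0\\1\end{bmatrix},\quad R=1,\quad Q=wI .
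\]
The natural and reversed hierarchies are stable for every $w\ge0$. The characteristic polynomial of $M^{(g)}$ is
\[
s^3+(1+g)s^2+(1+g)s+g(1+w),
\]
which is Hurwitz if and only if $(1+g)^2>g(1+w)$. For $w<3$, part (b) applies, and exponents near one may be chosen in any order. For $w>3$, part (c) applies with $g=1$. The loop then fails at the crossing alone, and slowing the controller further does not restore stability.

\section{Conclusion}\label{sec:con}
Fixed-time stability of a multi-time-scale system depends on the order of its time scales at every amplitude. Under bi-limit homogeneity, with ordered degrees or power-law time constants, finitely many parameter-free tests give FxT ISS without interconnection inequalities. For exponents near one, the tests are spectral and characterize FxT ISS that survives small changes of damping. For fixed time constants, they also give the leading term of the settling time under a spectral gap condition. For general exponents we have proved necessity only in the setting of Corollary~\ref{cor:two}. Explicit thresholds for $\eps$ and $\delta$, and the critical case of imaginary eigenvalues, are not treated here.

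\section{Appendix}
\subsection{Proof of Lemma~\ref{lem:tik}}
\begin{proof}
We use induction on the number $K$ of clusters. Rescale time so that $\lambda_i^k\to c_i$ for $i\in S_1$. Let $V$ be a smooth proper Lyapunov function for the reduced system. Choose $\bar v$ with $V(y^k(0))\le\bar v-1$ for all $k$, and put $\Omega=\{V\le\bar v\}$. Let $t_k'\le t_k$ be the largest time such that $y^k\in\Omega$ on $[0,t_k']$. Choose $\tau_k\to0$ with $\tau_k\min_{i\notin S_1}\lambda_i^k\to\infty$. If $K=1$, set $\tau_k=0$ and go to Step 3.

\emph{Step 1: $z^k$ is uniformly bounded on $[0,t_k']$.} Otherwise, pass to a subsequence with $\max_{[0,t_k']}|z^k|\to\infty$. Fix $R$ larger than $\sup_k|z^k(0)|$ and $\max_\Omega|h|$. On each bounded set of states, $\dot y^k$ is bounded uniformly for large $k$. We can therefore choose $R_k\to\infty$ so slowly that, for large $k$, $R_k\le\max_{[0,t_k']}|z^k|$ and $|\dot y^k|\le\tau_k^{-1/2}$ while $y^k\in\Omega$ and $|z^k|\le R_k$.

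Take $[s_k,s_k']\subset[0,t_k']$ on which $|z^k|$ goes from $R$ to $R_k$ and stays between these values. Put $s_k''=\min\{s_k',s_k+\tau_k\}$. On $[s_k,s_k'']$, the function $y^k$ varies by at most $\tau_k^{1/2}$. Along a subsequence, it converges uniformly to a point $\bar y\in\Omega$. On this interval, $z^k$ satisfies the hypotheses of the lemma for the hierarchy frozen at $\bar y$, with disturbance
\[
G_z(y^k,z^k)-G_z(\bar y,z^k)+w_z^k .
\]
By (i) for $K-1$ clusters, $z^k(s_k'')$ is bounded. Hence $s_k''=s_k+\tau_k$ for large $k$. By (ii), $z^k(s_k'')\to h(\bar y)$, which contradicts $|z^k(s_k'')|\ge R$.

\emph{Step 2: $z^k$ follows $h(y^k)$.} By Step 1, $\dot y^k$ is uniformly bounded on $[0,t_k']$ for large $k$. Given any $s_k\in[\tau_k,t_k']$, pass to a subsequence with $y^k(s_k)\to\bar y$. Applying (ii) on $[s_k-\tau_k,s_k]$ as above gives $z^k(s_k)\to h(\bar y)$. Since $h$ is continuous and this works for every subsequence,
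\begin{equation}\label{track}
\sup_{t\in[\tau_k,t_k']}|z^k(t)-h(y^k(t))|\to0 .
\end{equation}

\emph{Step 3: the slowest cluster.} Up to time $\min\{\tau_k,t_k'\}$, the function $y^k$ changes by $o(1)$. On $[\tau_k,t_k']$, \eqref{track} gives, uniformly,
\begin{equation}\label{slow}
\dot y_i^k=c_iG_i(y^k,h(y^k))+o(1),\qquad i\in S_1 .
\end{equation}
Let $0<v<1/2$. For large $k$ and $t\in[\tau_k,t_k']$, the derivative of $V(y^k)$ is below a fixed negative number whenever $v\le V(y^k)\le\bar v$. Thus $V(y^k)\le\bar v-1/2$ on $[0,t_k']$. It follows that $t_k'=t_k$, which proves (i). If $t_k\to\infty$, then $V(y^k(t_k))\le v$ for large $k$. Since $v$ is arbitrary, this and \eqref{track} prove (ii). Finally, (iii) follows from \eqref{track}, \eqref{slow} and the Arzel\`a--Ascoli theorem.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:con}}
\begin{proof}
Otherwise, for each integer $L=k$ there are a pair $(G^k,\lambda^k)$ with $\sigma\le1/k$, a disturbance $w^k$, a solution $\xi^k$ and a time $t_k$ that violate the claim. This means that either $|\xi^k(t_k)|>k$, or $t_k\underline\lambda^k\ge k$ and $|\xi^k(t_k)|>q$. Pass to a subsequence converging to a stable hierarchy with map $G$. Its equilibrium is the origin, since $G(0)=0$. Lemma~\ref{lem:tik} applies with the disturbance $w^k+G^k(\xi^k)-G(\xi^k)$. Part (i) excludes the first alternative for large $k$, and part (ii) excludes the second.
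\end{proof}

\subsection{Proof of Lemma~\ref{lem:un}}
\begin{proof}
Let $M$ be the matrix of the hierarchy, and put $A^k=[\lambda^k]M$.

\emph{Step 1: a bound that is uniform in $k$.} We claim that there is $K_0$ such that, for large $k$, every bounded solution on $\re$ of $\dot\xi=[\lambda^k](M\xi+w)$ satisfies
\begin{equation}\label{green}
\sup\nolimits_\re|\xi|\le K_0\esssup\nolimits_\re|w| .
\end{equation}
Otherwise, along a subsequence, there are solutions with $\sup|\xi^k|=1$ and $w^k\to0$ uniformly. We show that $(M\xi^k)_l\to0$ uniformly, for $l=K,\dots,1$ in turn. If this holds for the clusters faster than $S_l$, eliminating $\xi^k_>$ gives
\[
(M\xi^k)_l=\hat M_l\xi_l^k+N_l\xi_<^k+o(1)
\]
uniformly, with a constant matrix $N_l$. Take any times $s_k$, shift them to zero, and rescale time so that $\lambda_i^k\to c_i$ on $S_l$. By the Arzel\`a--Ascoli theorem, along a subsequence $\xi_<^k$ converges locally uniformly to a constant $\bar\xi$, and $\xi_l^k$ converges locally uniformly to a bounded solution on $\re$ of
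\[
\dot\xi_l=[c]_{ll}(\hat M_l\xi_l+N_l\bar\xi).
\]
The layer matrix has no imaginary eigenvalue, so this solution is the equilibrium. Hence $(M\xi^k(s_k))_l\to0$, which completes the induction. But $\det M=\prod_l\det\hat M_l\ne0$, so $\xi^k\to0$ uniformly. This contradiction proves \eqref{green}.

\emph{Step 2: $A^k$ has an unstable eigenvalue.} Let the $l$th layer matrix have an eigenvalue with positive real part. Scale $\lambda^k$ so that $\lambda_i^k\to c_i$ on $S_l$. In the matrix $s[\lambda^k]^{-1}-M$, multiply the rows of each slower block $i$ by $\lambda_i^k$. The resulting determinant converges, locally uniformly in $s\in\mathbb C$, to
\[
s^{n_<}\det(-M_{>>})\det\big(s[c]_{ll}^{-1}-\hat M_l\big),
\]
where $n_<$ is the total dimension of the slower clusters. By Hurwitz's theorem on zeros of analytic functions, $A^k$ has an eigenvalue with positive real part for large $k$.

\emph{Step 3: the origin is not GAS.} Fix $k$ so large that Steps 1 and 2 apply and $|G^k(\xi)-M\xi|\le1/(4K_0)$ for $|\xi|\le1$. Suppose that the origin is GAS, with a smooth proper Lyapunov function $V$. Choose $0<v_0<v_1$ with
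\[
\{V\le v_0\}\subset\{|\xi|\le1/2\},\qquad\{|\xi|\le1\}\subset\{V\le v_1\}.
\]
Approximate $G^k$ on $\{V\le v_1\}$ by a polynomial map $\tilde G$. Do this so closely that $\nabla V^\top[\lambda^k]\tilde G<0$ on $\{v_0\le V\le v_1\}$ and $|\tilde G(\xi)-M\xi|\le1/(2K_0)$ for $|\xi|\le1$. Solutions of $\dot\xi=[\lambda^k]\tilde G(\xi)$ from the unit ball are unique, and they remain in $\{V\le v_0\}$ after a common time $T$.

Let $\zeta$ be a unit vector in the unstable subspace of $A^k$. For $s\in[0,1]$, let $m(s)$ be the maximum of $|\xi|$ on $[0,T]$ along the solution from $s\zeta$. The function $m$ is continuous, with $m(0)\le1/2$ and $m(1)\ge1$. Choose $s$ with $m(s)=3/4$. The corresponding solution has supremum norm $3/4$ on $[0,\infty)$. Extend it to $t<0$ by $e^{A^kt}s\zeta$, which is bounded there. The result is a bounded solution on $\re$ of $\dot\xi=[\lambda^k](M\xi+w)$, with $w=0$ for $t<0$ and $w=\tilde G(\xi)-M\xi$ for $t\ge0$. Since $|w|\le1/(2K_0)$, inequality \eqref{green} gives $3/4\le1/2$, a contradiction.
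\end{proof}

\end{document}
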